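# Exponential Overshoot of Optimal States in Parabolic Control Problems of Bottleneck Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study terminal tracking, without control cost, for a linear autonomous parabolic equation under the bottleneck constraint $0\le u\le c+\beta y$. The uncontrolled state is assumed to decay and the maximal feasible state to grow exponentially. We ask whether the optimal states stay bounded as the horizon $T$ tends to infinity, and show that they need not. Under a nondegeneracy assumption, which always holds in dimension one and holds for generic potentials in every dimension, we describe the optimal solutions for an open dense set of targets. Either the control vanishes outside a final interval of bounded length, or it first uses the full capacity during an explicit fraction of the horizon and then concentrates on the positivity set of a sign-changing Fučík eigenfunction. In the second case the optimal state becomes exponentially large in $T$, and we determine its size up to constant factors. This case occurs exactly when the damping exceeds a spectral threshold.

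**Keywords:** parabolic equation, optimal control, bottleneck constraint, turnpike property, Fučík spectrum

**AMS subject classification.** 49K20, 49N10, 35B40, 35P30

## 1 Setting of the problem

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be bounded, open and connected, with boundary $\Gamma$. For a horizon $T>0$, the state $y$ and the control $u$ are linked by

$$\left\{\begin{aligned} y_t+Ay+(d(x)+\kappa)\,y&=u &&\text{in } Q_T=\Omega\times]0,T[\,,\\ \partial_{\nu_A}y&=0&&\text{on }\Gamma\times]0,T[\,,\\ y(0)&=y_o&&\text{in }\Omega,\end{aligned}\right.\tag{1.1}$$

and by the bottleneck constraint

$$0\le u\le c(x)+\beta(x)\,y\quad\text{a.e. in }Q_T.\tag{1.2}$$

The data satisfy the following assumptions.

**(A1)** $\Gamma$ is of class $C^\infty$, and $Ay=-\sum_{i,j}\partial_{x_i}(a_{ij}\partial_{x_j}y)$ is uniformly elliptic with $a_{ij}=a_{ji}\in C^\infty(\overline\Omega)$.

**(A2)** $d,y_o\in C(\overline\Omega)$, $y_o\ge0$ and $\kappa\in\mathbb R$. The functions $c,\beta\in L^\infty(\Omega)$ are bounded below by a positive constant.

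We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $H=L^2(\Omega)$. Given a target $z\in H$, the problem is

$$(\mathcal P_T)\qquad \min\ \tfrac12\|y(T)-z\|^2\quad\text{subject to (1.1), (1.2).}$$

This is a linear instance, with distributed control only, of the problems of Bergounioux and Tröltzsch [3, 4]. They show that every feasible state lies below the **maximal solution** $\hat y$, obtained by inserting $u=c+\beta y$ in (1.1). From this they deduce that an optimal pair $(\bar y_T,\bar u_T)$ exists ([4], Theorems 2.3 and 2.4).

Let us see how this bound depends on $T$. Let $L=A+d+\kappa$, with the boundary condition of (1.1), and let $\lambda_j(\cdot)$ denote the $j$-th eigenvalue. For a measurable $\chi:\Omega\to[0,1]$ put

$$\gamma(\chi)=-\lambda_1(A+d-\beta\chi),\qquad G=\gamma(1)-\kappa .$$

If $G<0$, then $\hat y$ is bounded on $\Omega\times]0,\infty[$. We assume throughout that

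**(A3)** $\gamma(0)<\kappa<\gamma(1)$.

Then the uncontrolled state decays, whereas $\hat y(t)$ grows like $e^{Gt}$.

*Do the optimal states nevertheless remain bounded as $T\to\infty$?* One might expect so. The target is fixed, and the control can wait until shortly before $T$. Moreover, for bounded $z$ the Lagrange multipliers of [4] are bounded uniformly in $T$ (Remark 3.1).

The answer is no, and it is governed by the nonlinear eigenvalue problem

$$L\phi-\beta\phi^+=\lambda\phi,\qquad\|\phi\|=1.\tag{1.3}$$

Its solutions are called Fučík eigenfunctions or **half-eigenfunctions** [2, 8]. We put $\chi_\phi=1_{\{\phi>0\}}$ and prove two results.

- Let $z_0\ge0$ be nonzero with essential infimum zero. If $G$ is small and $z$ is a large multiple of $z_0$, then for large $T$ the optimal state *coincides* with $\hat y$ on most of the horizon (Theorem 4.1).
- Suppose that the solutions of (1.3) are nondegenerate, which is true if $n=1$ and for generic $d$. For an open dense set of targets, either $\bar u_T$ vanishes until time $T-O(1)$, or $\bar y_T(x,t)$ is comparable to
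$$\min\{e^{Gt},\,e^{\rho(T-t)}\},\qquad \rho=\kappa-\gamma(\chi_\phi)>0,$$
for $t\ge1$, where $\phi$ is a sign-changing half-eigenfunction (Theorem 5.1). The second case occurs exactly when $\kappa$ exceeds a threshold $\kappa_*$ (Corollary 5.1). Within (A3), it is thus *strong* damping that produces large optimal states.

The reason is as follows. To reproduce the shape of a large target, the control should be off in a part of $\Omega$ for as long as possible. If the state decays during this phase, it has to be built up beforehand.

Subsequent work on mixed constraints, such as [12, 16], concerns optimality conditions and the regularity of multipliers. We have not found the present question in the literature. Long horizons are the subject of turnpike theory, which began with terminal objectives in growth models [6]; see the survey [18]. Two parabolic results are closest to ours. Lance, Trélat and Zuazua [13] treat terminal tracking with a bounded control set that does not depend on the state. Their states are bounded, and their turnpike is a level set of a linear eigenfunction. Mazari and Ruiz-Balet [15] maximize the final mass in a bilinear equation, and their turnpike optimizes a principal eigenvalue. Here two different regimes each fill a fixed fraction of the horizon.

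We use the duality of [3, 4] and several classical tools: Birkhoff's contraction theorem [5], separating hypersurfaces of monotone flows [17], the thinness of stable sets ([10], Chapter 6), and transversality [11].

## 2 Feasible elements and adjoint states

### 2.1 Estimates for the linear equation

We work with the remaining time $s=T-t$ and write $\langle f\rangle=\int_\Omega f\,dx$. The notation $X\asymp X'$ means that $X/X'$ lies between two positive constants.

A **load** is a measurable function $\theta:\Omega\times]0,\infty[\to[0,1]$. Convergence of loads means convergence in $L^1(\Omega\times]0,S[)$ for every $S$. A **trajectory** is a nonnegative solution of
$$-Y_s+LY=\theta\,(c+\beta Y)$$
for some load. The feasible states are exactly the functions $y(t)=Y(T-t)$, where $Y$ is a trajectory on $[0,T]$ with $Y(T)=y_o$.

Let $V_\theta(s,r)$, $s\ge r$, be the evolution operator of $q_s+Lq=\beta\theta q$. A trajectory satisfies

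$$Y(r)=V_\theta^*(s,r)Y(s)+\int_r^sV_\theta^*(s',r)\,(c\,\theta(s'))\,ds',\tag{2.1}$$

and hence

$$\langle Y(r)\rangle=\big(Y(s),V_\theta(s,r)1\big)+\int_r^s\big(c\,\theta(s'),V_\theta(s',r)1\big)\,ds'.\tag{2.2}$$

On nonnegative functions, $V_\theta(s,r)$ and its adjoint lie between $e^{-(s-r)L}$ and $e^{(s-r)(\|\beta\|_\infty-L)}$. The kernel of $e^{-L}$ lies between two positive constants. So there is $K$, independent of $\theta$ and $s$, such that

$$K^{-1}\langle f\rangle\le Wf\le K\langle f\rangle\qquad\text{for } f\ge0,\quad W=V_\theta(s+1,s)\text{ or }V^*_\theta(s+1,s).\tag{2.3}$$

**Lemma 2.1** *(i) The map $\theta\mapsto V_\theta(s,r)$ is continuous in the operator norm of $H$.*

*(ii) For each load there is a function $h_\theta$ with $\langle h_\theta\rangle=1$ such that*

$$\frac{V_\theta^*(s,0)f}{\langle V_\theta^*(s,0)f\rangle}\to h_\theta\quad\text{in }L^\infty(\Omega)\text{ as }s\to\infty,\tag{2.4}$$

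*uniformly in $\theta$ and in $f\ge0$, $f\ne0$. The function $h_\theta$ depends continuously on $\theta$, does not depend on $\kappa$, and satisfies $h_\theta\asymp1$ uniformly in $\theta$.*

*(iii) For every time-independent load $\chi$ we have, everywhere in $\Omega$,*

$$\big|\log V_\theta(s,r)1-(\gamma(\chi)-\kappa)(s-r)\big|\le C+C\int_r^s\langle|\theta(s')-\chi|\rangle\,ds'.\tag{2.5}$$

*Moreover, with some $k>0$ independent of $\kappa$,*

$$V_\theta(s,0)1\le C\exp\Big(Gs-k\int_0^s\langle1-\theta(s')\rangle\,ds'\Big).\tag{2.6}$$

*The constants do not depend on $\theta$, $r$, $s$.*

**Proof -** (i) By Duhamel's formula and the smoothing from $L^2$ to $L^\infty$, the norm of $V_\theta(s,r)-V_{\theta'}(s,r)$ is at most $C\varepsilon+C_\varepsilon\int_{r+\varepsilon}^s\|\theta-\theta'\|\,ds'$ for every small $\varepsilon>0$.

(ii) By Birkhoff's theorem [5], an operator satisfying (2.3) maps the nonzero nonnegative functions into a set of finite diameter for Hilbert's projective metric, and it contracts this metric strictly. The bounds on the diameter and on the contraction ratio depend only on $K$. Hence the sets of quotients in (2.4), which decrease with $s$, have $L^\infty$-diameters tending to zero uniformly in $\theta$. This defines $h_\theta$. The bounds follow from (2.3) and the continuity from (i). A change of $\kappa$ only multiplies $V_\theta$ by a scalar.

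(iii) Put $v(s)=V_\theta(s,r)1$. By comparison for $s\le r+1$, and by (2.3) afterwards, $\sup v(s)\le C\inf v(s)$. This ratio does not depend on $\kappa$. Let $\psi\asymp1$ be the first eigenfunction of $L-\beta\chi$. Then

$$\frac{d}{ds}(v,\psi)=(\gamma(\chi)-\kappa)(v,\psi)+\big(\beta(\theta-\chi)v,\psi\big).$$

Dividing by $(v,\psi)$ and integrating gives (2.5). For $\chi=1$ the last term is at most $-k\langle1-\theta\rangle(v,\psi)$, which gives (2.6). ■

In particular, (2.1) and (2.5) with $\theta=\chi=1$ show that $\hat y(x,t)\asymp e^{Gt}$ for $t\ge1$.

We also define

$$F_\theta=\int_0^\infty V_\theta^*(s,0)(c\,\theta(s))\,ds,\qquad \langle F_\theta\rangle=\int_0^\infty\big(c\,\theta(s),V_\theta(s,0)1\big)\,ds\in[0,\infty].\tag{2.7}$$

If $\langle F_\theta\rangle<\infty$, the first integral converges uniformly in $\Omega$, by (2.3). The truncations of the second integral to $]0,S[$ are continuous in $\theta$. Hence $\langle F_\theta\rangle$ is lower semicontinuous.

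### 2.2 The adjoint equation

For $\xi\in H$, let $q_\xi$ solve

$$q_s+Lq=\beta q^+,\qquad q(0)=\xi,\tag{2.8}$$

and put $\theta_\xi=1_{\{q_\xi>0\}}$. We write $V_\xi$, $h_\xi$, $F_\xi$ for the objects associated with the load $\theta_\xi$. They are unchanged when $\xi$ is multiplied by a positive number. Since $\theta q\le q^+$, comparison gives

$$q_\xi(s)=V_\xi(s,0)\xi\ \ge\ V_\theta(s,0)\xi\qquad\text{for every load }\theta.\tag{2.9}$$

We need two known uniqueness results.

- **Backward uniqueness** [14]: $V_\theta(s,r)$ and its adjoint are injective.
- **Strong unique continuation** [1, 7]: if a solution of $q_s+Lq=\beta\theta q$ vanishes to infinite order at a point $(x_0,s_0)\in\Omega\times]0,\infty[$, then $q(s_0)=0$ in $\Omega$.

**Lemma 2.2** *If $\xi\ne0$, then $q_\xi\neq0$ a.e. On $H\setminus\{0\}$, the maps $\xi\mapsto\theta_\xi$ and $\xi\mapsto h_\xi$ are continuous, and $\xi\mapsto q_\xi(s)$ is of class $C^1$ with derivative $V_\xi(s,0)$. For $s\ge1$, the last map is Lipschitz from $H$ to $L^\infty(\Omega)$.*

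**Proof -** Suppose that $\{q_\xi=0\}$ has positive measure. Take an interior point of density with respect to parabolic cylinders, and let $M(r)$ be the supremum of $|q_\xi|$ on the cylinder of radius $r$ centred there. Every point of this cylinder is at parabolic distance $o(r)$ from a zero. The scaled interior Hölder estimate therefore gives $M(r)\le o(1)M(2r)$. So $q_\xi$ vanishes to infinite order, and the two results above yield $\xi=0$.

Next, $q_{\xi'}(s)-q_\xi(s)=V_\vartheta(s,0)(\xi'-\xi)$, where $\vartheta$ is the load $(q_{\xi'}^+-q_\xi^+)/(q_{\xi'}-q_\xi)$. We set $\vartheta=\theta_\xi$ where the denominator vanishes. This gives Lipschitz continuity into $H$ and, for $s\geq1$, into $L^\infty(\Omega)$. Both $\vartheta$ and $\theta_{\xi'}$ equal $\theta_\xi$ where $q_\xi q_{\xi'}>0$. Hence they tend to $\theta_\xi$ as $\xi'\to\xi\ne0$, and Lemma 2.1 gives the remaining assertions. ■

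**Proposition 2.1** *Let $\xi\ne0$. Among the trajectories on $[0,S]$ with a given value $Y(S)$, the only maximizer of $(\xi,Y(0))$ is the one with load $\theta_\xi$.*

**Proof -** With $q=q_\xi$, differentiation of $(q,Y)$ gives

$$(\xi,Y(0))=(q(S),Y(S))+\int_0^S(c,q^+)\,ds-\int_0^S(q^+-\theta q,\ c+\beta Y)\,ds.\tag{2.10}$$

The last integral is nonnegative. Since $q\ne0$ a.e., it vanishes if and only if $\theta=\theta_\xi$. ■

For $\xi\ne0$ we put $w_\xi(s)=q_\xi(s)/\|q_\xi(s)\|$. This function does not depend on $\kappa$. Let $\Lambda(w)=(Lw,w)-(\beta w^+,w)$, where the first term is the quadratic form on $H^1(\Omega)$. For $s>0$, $w=w_\xi$ satisfies

$$w_s=-Lw+\beta w^++\Lambda(w)w,\qquad\frac{d}{ds}\Lambda(w)=-2\|w_s\|^2.\tag{2.11}$$

By smoothing, $\Lambda(w_\xi(1))$ is locally bounded in $\xi\ne0$. Consequently, *for $\xi'$ near a given $\xi\ne0$ and all $s\ge1$, the functions $w_{\xi'}(s)$ lie in one compact subset of the unit sphere of $H$.*

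### 2.3 The sign of the adjoint state

For $\xi\ne0$, let $\sigma(\xi)\in[0,\infty]$ be the first time at which $q_\xi(s)\ge0$ in $\Omega$ or $q_\xi(s)\le0$ in $\Omega$. This sign persists, so $\theta_\xi$ is identically $1$ or identically $0$ after $\sigma(\xi)$. Define

$$m(\xi)=\sup_\theta\,(\xi,h_\theta),\qquad\mathcal M=\{\xi\ne0\mid m(\xi)=0\}.$$

The function $m$ is convex, Lipschitz and positively homogeneous. It satisfies $m(\xi+a)=m(\xi)+a$ for constants $a$.

**Lemma 2.3** *(i) If $m(\xi)\neq0$, then $q_\xi(s)$ has the sign of $m(\xi)$ for large $s$, and $\sigma$ is bounded near $\xi$. If $\xi\in\mathcal M$, then $\sigma(\xi)=\infty$, $(\xi,h_\xi)=0$, and $\sigma(\xi')\to\infty$ as $\xi'\to\xi$. In particular, $\mathcal M$ is invariant under (2.8).*

*(ii) Let $\xi\in\mathcal M$. Then*

$$(\xi'-\xi,h_\xi)=o(\|\xi'-\xi\|)\qquad\text{as }\xi'\to\xi\text{ in }\mathcal M,\tag{2.12}$$

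*and every $v\perp h_\xi$ is the velocity at $\xi$ of a curve in $\mathcal M$.*

**Proof -** (i) By (2.4), uniformly in $f\ge0$,
$$(V_\theta(s,0)\xi,f)=\langle V_\theta^*(s,0)f\rangle\,\big((\xi,h_\theta)+o(1)\big).$$
So if $(\xi,h_\theta)\ne0$, then $V_\theta(s,0)\xi$ has the sign of this number for large $s$. If $m(\xi)>0$, we choose $\theta$ with $(\xi,h_\theta)>0$ and use (2.9). If $m(\xi)<0$, we take $\theta=\theta_\xi$.

If $q_\xi(s)\neq0$ has constant sign, then $q_\xi(s+1)$ is bounded away from zero by (2.3). By Lemma 2.2, $q_{\xi'}(s+1)$ has the same sign for all $\xi'$ near $\xi$. This proves the local boundedness of $\sigma$. It also excludes $\sigma(\xi)<\infty$ for $\xi\in\mathcal M$, since $\xi+a$ and $\xi-a$ lead to opposite signs for every $a>0$. Hence $(\xi,h_\xi)=0$ on $\mathcal M$. Finally, if $q_\xi(s)$ changes sign, so does $q_{\xi'}(s)$ for $\xi'$ near $\xi$.

(ii) For $\xi,\xi'\in\mathcal M$ we have $(\xi'-\xi,h_{\xi'})=-(\xi,h_{\xi'})\ge0$. Therefore

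$$0\ge(\xi',h_\xi)=(\xi'-\xi,h_\xi)\ge(\xi'-\xi,h_\xi-h_{\xi'}),$$

and (2.12) follows from the continuity of $h$. For small $|t|$, the point $\xi_t=\xi+tv-m(\xi+tv)$ lies in $\mathcal M$, and $\|\xi_t-\xi\|=O(|t|)$. By (2.12), $m(\xi+tv)=-(\xi_t-\xi,h_\xi)=o(|t|)$. ■

## 3 Passage to the limit in $(\mathcal P_T)$

Let $R_T$ be the set of final values $y(T)$ of feasible states. Let $R$ be the set of values $Y(0)$ of trajectories on $[0,\infty[$. Both sets are convex, because (1.1) and (1.2) are affine in $(y,u)$.

**Proposition 3.1** *(i) Let $f_j\in R$, or let $f_j\in R_{T_j}$ with $T_j\to\infty$. If $\langle f_j\rangle$ is bounded, then a subsequence converges uniformly to an element of $R$. In particular, $R$ is closed in $H$.*

*(ii) We have $R=\{F_\theta+\tau h_\theta\mid\langle F_\theta\rangle<\infty,\ \tau\ge0\}$. For every $f\in R$, $\operatorname{dist}(f,R_T)\to0$ as $T\to\infty$.*

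**Proof -** (i) Let $f_j=Y_j(0)$. By (2.2), $\langle Y_j(s)\rangle$ is bounded on bounded intervals. By (2.1) and (2.3), the $Y_j$ and their controls are bounded on each $\Omega\times]0,S[$. By parabolic regularity, a subsequence of the $Y_j$ converges uniformly on each $\overline\Omega\times[0,S]$, and we may assume that the controls converge weakly-$*$. The equation and the constraint pass to the limit.

(ii) Letting $s\to\infty$ in (2.1) with $r=0$ and using (2.4), we see that every element of $R$ has the stated form.

Conversely, let $f=F_\theta+\tau h_\theta$, and fix $\varepsilon,S>0$. Consider the feasible state with load $\theta$ on $]0,S[$ and a constant load $b\in[0,1]$ on $]S,T[$. The number $\langle V_\theta^*(S,0)Y(S)\rangle$ is continuous in $b$. By (A3), as $T\to\infty$ it tends to $0$ if $b=0$ and to $\infty$ if $b=1$. For large $T$ we can therefore make it equal to $\tau+\varepsilon$. If $S$ was chosen large, (2.1) and (2.4) give $\|Y(0)-f\|\le C\varepsilon$. Thus $\operatorname{dist}(f,R_T)\to0$, and $f\in R$ by (i). ■

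Let $P$ be the projection of $H$ onto $R$. We put

$$\xi(z)=z-Pz,\qquad \xi_T=z-\bar y_T(T).$$

The map $z\mapsto\xi(z)$ is Lipschitz with constant 1.

**Theorem 3.1** *For every $z\in H$ we have $\xi_T\to\xi(z)$. For $\xi\ne0$, the equality $\xi(z)=\xi$ holds if and only if*

$$z=\xi+F_\xi+\tau h_\xi\qquad\text{with}\quad\langle F_\xi\rangle<\infty,\quad\tau\ge0,\quad\tau\,m(\xi)=0.\tag{3.1}$$

*In this case $m(\xi)\le0$. Moreover, for large $T$ the solution of $(\mathcal P_T)$ is then unique, and its load is $\theta_{\xi_T}$.*

**Proof -** By Proposition 3.1 (ii), $\limsup\|\xi_T\|\le\|z-Pz\|$. By part (i), along any sequence $T_j\to\infty$ a subsequence of $\bar y_{T_j}(T_j)$ converges to a point of $R$. This point must be $Pz$.

The equality $\xi(z)=\xi$ means that $z-\xi$ maximizes $(\xi,\cdot)$ over $R$. Let $Y(0)$ be a maximizer. Proposition 2.1, applied on every $[0,S]$, shows that $Y$ has load $\theta_\xi$. Hence $Y(0)=F_\xi+\tau h_\xi$ with $\langle F_\xi\rangle<\infty$ and $\tau\ge0$.

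The finiteness of $\langle F_\xi\rangle$ implies $m(\xi)\le0$. Otherwise $\theta_\xi=1$ for large $s$, and (2.7) diverges because $G>0$. If $m(\xi)<0$, then $(\xi,h_\xi)<0$, and comparison with $F_\xi\in R$ gives $\tau=0$.

Conversely, assume (3.1). Then $m(\xi)\le0$ and $\tau(\xi,h_\xi)=0$. For any $F_\theta+\tau'h_\theta\in R$, (2.9) gives

$$(\xi,F_\theta+\tau'h_\theta)\le\int_0^\infty(V_\theta(s,0)\xi,\,c\,\theta)\,ds\le\int_0^\infty(c,q_\xi^+)\,ds=(\xi,F_\xi+\tau h_\xi).$$

Finally, $\bar y_T(T)$ is the projection of $z$ onto $R_T$. So it is unique and maximizes $(\xi_T,\cdot)$ over $R_T$. Proposition 2.1 applies as soon as $\xi_T\ne0$. ■

**Remark 3.1** *Put $q=q_{\xi_T}$. The adjoint state and the multiplier of [4] are $p(t)=-q(T-t)$ and $\mu(t)=q^+(T-t)$. For $z\in L^\infty(\Omega)$, $\mu$ is bounded in $L^1(Q_T)\cap L^\infty(Q_T)$ uniformly in $T$. Indeed, (2.10) and $q(T)\ge e^{-TL}\xi_T$ bound $\int_0^T(c,q^+)\,ds$. The inequality $q(s)\le V_{\xi_T}(s,r)q^+(r)$ then gives $q(s)\le C\int_{s-2}^{s-1}\langle q^+\rangle\,dr$ for $s\ge2$, and $q(s)\le C\|z\|_\infty$ for $s\le2$.*

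## 4 Existence of exponentially large optimal states

We say that an open set $U\subset H\setminus\{0\}$ has **decay rate** $\rho>0$ if, for some $C$,

$$V_{\xi'}(s,0)1\le Ce^{-\rho s}\qquad\text{for all }\xi'\in U\text{ and all finite }s\le\sigma(\xi').\tag{4.1}$$

**Proposition 4.1** *Let $U$ have decay rate $\rho$.*

*(i) The function $\langle F_\xi\rangle$ is bounded and continuous on $U\cap\{m\le0\}$.*

*(ii) Let $z$ satisfy (3.1) with $\xi\in U$ and $\tau>0$. Put $\sigma_T=\sigma(\xi_T)$ and $t_T=T-\sigma_T$. For large $T$ we have $\bar y_T=\hat y$ on $[0,t_T]$, where*

$$t_T\ge\frac{\rho}{G+\rho}\,T-C.$$

*Moreover,*

$$\big(\hat y(t_T),V_{\xi_T}(\sigma_T,0)1\big)\to\tau.\tag{4.2}$$

**Proof -** (i) If $m(\xi)\le0$, the load vanishes after $\sigma(\xi)$. So the second integrand in (2.7) is at most $Ce^{-\rho s}$, and the truncated integrals converge uniformly in $\xi$.

(ii) Since $\tau>0$, we have $\xi\in\mathcal M$. By Lemma 2.3, $s_T=\min\{\sigma_T,T\}$ tends to infinity. By (2.2),

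$$\langle\bar y_T(T)\rangle=\big(\bar y_T(T-s_T),V_{\xi_T}(s_T,0)1\big)+\int_0^{s_T}\big(c\,\theta_{\xi_T}(s),V_{\xi_T}(s,0)1\big)\,ds.$$

The left-hand side tends to $\langle F_\xi\rangle+\tau$. By (4.1) and Lemma 2.2, the integral tends to $\langle F_\xi\rangle$. So the first term on the right tends to $\tau$, and (4.1) gives

$$\langle\bar y_T(T-s_T)\rangle\ge C^{-1}e^{\rho s_T}\to\infty.\tag{4.3}$$

If $\sigma_T\ge T$, or if $m(\xi_T)<0$, then $\bar y_T(T-s_T)=e^{-(T-s_T)L}y_o$, which is bounded by (A3). Hence, for large $T$, $\sigma_T<T$ and $m(\xi_T)>0$. The load is then $1$ on $]\sigma_T,T[$, that is, $\bar y_T=\hat y$ on $[0,t_T]$. This proves (4.2). Finally, (4.3) yields $Gt_T\ge\rho(T-t_T)-C$. ■

The following theorem needs no genericity. It applies, for instance, to $z_0=1_E$ with $0<|E|<|\Omega|$.

**Theorem 4.1** *Let $z_0\in H\setminus\{0\}$ satisfy $\operatorname{ess\,inf}z_0=0$. There is $G_0>0$, independent of $\kappa$, $c$ and $y_o$, with the following property. If (A1)–(A3) hold with $G<G_0$, and $z=az_0$ with $a$ sufficiently large, then there is $C$ such that, for all large $T$,*

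$$\bar y_T(t)=\hat y(t)\qquad\text{for }\ 0\le t\le\Big(1-\frac G{G_0}\Big)T-C.$$

*In particular, $\|\bar y_T\|_{L^\infty(Q_T)}$ grows exponentially with $T$.*

**Proof -** *Step 1: decomposition of $z_0$.* Let $\xi_0$ be the projection of $z_0$ onto the closed convex cone $\{m\le0\}$. This cone does not depend on $\kappa$, $c$ or $y_o$. Since $m(z_0)>0$, we have $m(\xi_0)=0$.

We check that $\xi_0\ne0$. Let $\delta>0$ be a common lower bound for the $h_\theta$. Choose a set $E$ of positive measure on which $z_0<\delta\langle z_0\rangle$. Then $\zeta=\delta-1_E/|E|$ satisfies $m(\zeta)\le0$ and $(z_0,\zeta)>0$, which excludes $\xi_0=0$.

Thus $\xi_0\in\mathcal M$. Minimality along the curves of Lemma 2.3 (ii) shows that $z_0-\xi_0$ is orthogonal to $h_{\xi_0}^\perp$. Hence
$$z_0=\xi_0+\tau_0h_{\xi_0},$$
and $\tau_0>0$ because $\tau_0\|h_{\xi_0}\|^2=(z_0,h_{\xi_0})>0$.

*Step 2: a decay rate.* Take an open neighbourhood $U$ of $\xi_0$ and a compact subset $\mathcal C$ of the unit sphere containing $w_\xi(s)$ for all $\xi\in U$ and $s\ge1$. There is $\varepsilon>0$ such that

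$$w\in\mathcal C,\quad|\{w\le0\}|<\varepsilon\quad\Longrightarrow\quad q_w(1)\ge0.$$

Otherwise a sequence of counterexamples would converge to some $w\ge0$ of norm one. Then $q_w(1)$ would be bounded below by a positive constant, in contradiction with Lemma 2.2.

It follows that $\langle1-\theta_\xi(s)\rangle\ge\varepsilon$ for $\xi\in U$ and $1\le s<\sigma(\xi)-1$. Put $G_0=k\varepsilon$, which is independent of $\kappa$, $c$ and $y_o$. If $G<G_0$, then (2.6) shows that $U$ has decay rate $\rho=G_0-G$. So does $aU$ for every $a>0$.

*Step 3: conclusion.* By Proposition 4.1 (i), $\langle F_{\xi_0}\rangle$ is finite. Theorem 3.1 gives $\xi(az_0+F_{\xi_0})=a\xi_0$. Hence $\xi_a=\xi(az_0)$ satisfies $\|\xi_a-a\xi_0\|\le\|F_{\xi_0}\|$, and $\xi_a\in aU$ for large $a$. The coefficient $\tau$ in (3.1) for $z=az_0$ is

$$\tau=\langle az_0-\xi_a\rangle-\langle F_{\xi_a}\rangle=a\tau_0+O(1).$$

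It is positive for large $a$, and Proposition 4.1 (ii) applies with $\rho/(G+\rho)=1-G/G_0$. ■

## 5 Structure of the optimal solutions for generic data

### 5.1 Nondegeneracy of half-eigenfunctions

A solution $\phi$ of (1.3) is an eigenfunction of the linear operator $L_\phi=L-\beta\chi_\phi$. We have $q_\phi(s)=e^{-\lambda s}\phi$ and $\theta_\phi=\chi_\phi$, and $h_\phi$ is the first eigenfunction of $L_\phi$. Let

$$\mathcal E=\{\phi\text{ solving (1.3)}\mid\lambda=\lambda_2(L_\phi)\}.$$

Our last assumption is:

**(A4)** For every solution $(\phi,\lambda)$ of (1.3), $\lambda$ is a simple eigenvalue of $L_\phi$.

Neither $\mathcal E$ nor (A4) depends on $\kappa$.

The map $\Phi(\xi)=w_\xi(1)$ is of class $C^1$ on $H\setminus\{0\}$. By (2.11), its fixed points are exactly the half-eigenfunctions. If $\Pi_w$ denotes the orthogonal projection onto $w^\perp$, then

$$\Phi'(\phi)=\Pi_\phi\,e^{\lambda-L_\phi}.\tag{5.1}$$

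**Proposition 5.1** *Assumption (A4) holds if $n=1$. For every $n$, it holds for a residual set of $d\in C(\overline\Omega)$.*

**Proof -** For $n=1$ all eigenvalues of $L_\phi$ are simple. In general, consider $\Psi(\xi,d)=\Phi(\xi)-\xi$. The argument of Lemma 2.2 shows that $q_\xi(1)$ is of class $C^1$ in $(\xi,d)$. Its derivative in a direction $\dot d$ is $-\int_0^1V_\xi(1,s)(\dot d\,q_\xi(s))\,ds$.

At a zero $(\phi,d)$, the operator $\Psi_\xi=\Phi'(\phi)-I$ is self-adjoint and Fredholm of index $0$. Its kernel is $\ker(L_\phi-\lambda)\cap\phi^\perp$. For $\psi$ in this kernel,

$$(\Psi_d\,\dot d,\psi)=-\int_\Omega\dot d\,\phi\,\psi\,dx.$$

Since $\phi\ne0$ a.e., this vanishes for all $\dot d$ only if $\psi=0$. So $\Psi'$ is onto at every zero.

We now use the transversality theorem ([11], Theorem 5.4): if a $C^1$ map between separable Banach spaces has, at every zero, a surjective derivative and a partial derivative $\Psi_\xi$ that is Fredholm of index $0$, then for a residual set of $d$ the operator $\Psi_\xi$ is onto at every zero of $\Psi(\cdot,d)$. This last property is (A4). ■

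**Lemma 5.1** *For each half-eigenfunction $\phi$ there are $C,\alpha>0$ such that*
$$\langle|1_{\{w>0\}}-\chi_\phi|\rangle\le C\|w-\phi\|^\alpha\qquad\text{whenever }\|w\|=1.$$

**Proof -** Let $v$ be a nontrivial solution of a uniformly elliptic equation $\operatorname{div}(a\nabla v)=0$ with symmetric Lipschitz coefficients. By Garofalo and Lin [9], $|v|$ is locally a Muckenhoupt weight, so some negative power of $|v|$ is locally integrable. (For $n\le2$, add dummy variables.)

This applies locally to $\phi$. Near $\Gamma$, we first reflect $\phi$ evenly in normal coordinates for the metric $(a_{ij})^{-1}$, which gives Lipschitz leading coefficients. We then remove the bounded potential by dividing $\phi$ by a positive local $C^1$ solution of the same linear equation.

By compactness of $\overline\Omega$, we get $|\{|\phi|\le\varepsilon\}|\le C\varepsilon^\nu$ for some $\nu>0$. The quantity to be estimated is at most

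$$|\{|\phi|\le|w-\phi|\}|\le C\varepsilon^\nu+\varepsilon^{-2}\|w-\phi\|^2,$$

and we take $\varepsilon=\|w-\phi\|^{1/2}$. ■

### 5.2 Long-time behaviour of the adjoint state

From now on (A4) is assumed. Fix a half-eigenfunction $\phi$. Let $\pi_+$ be the orthogonal projection onto the eigenspaces of $L_\phi$ with eigenvalues below $\lambda$, and let $\pi_-=I-\pi_+$. Put $|v|_\phi=\max\{\|\pi_+v\|,\|\pi_-v\|\}$, and call $v$ **expanding** if $\|\pi_+v\|\ge\|\pi_-v\|$.

By (5.1) and (A4), $\Phi'(\phi)$ strictly expands the range of $\pi_+$ and strictly contracts the range of $\pi_-$. Since $\Phi$ is $C^1$, there is $\omega\in]0,1[$ such that the following holds on every sufficiently small ball $B=\{\zeta\mid|\zeta-\phi|_\phi\le r_0\}$. For $\zeta,\zeta'\in B$, put $v=\zeta-\zeta'$ and $v_1=\Phi(\zeta)-\Phi(\zeta')$. Then

$$\begin{aligned}&v\text{ expanding}&&\Longrightarrow\quad v_1\text{ expanding and }|v_1|_\phi\ge\omega^{-1}|v|_\phi,\\&v_1\text{ not expanding}&&\Longrightarrow\quad|v_1|_\phi\le\omega|v|_\phi.\end{aligned}\tag{5.2}$$

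Iteration has two consequences. If $\zeta,\Phi(\zeta),\dots,\Phi^N(\zeta)$ lie in $B$, then

$$|\Phi^j(\zeta)-\phi|_\phi\le r_0\max\{\omega^j,\omega^{N-j}\},\qquad0\le j\le N.\tag{5.3}$$

If the orbits of $\zeta$ and $\zeta'$ both stay in $B$ forever, then

$$\zeta-\zeta'\in\mathcal K:=\{v\mid\|\pi_+v\|\le\|\pi_-v\|\}.\tag{5.4}$$

By (5.3), the half-eigenfunctions are isolated. Hence there are at most countably many of them. By compactness, only finitely many have $\lambda\le\lambda_2(L)$. Since $\lambda_2(L_\phi)\le\lambda_2(L)$, the set $\mathcal E$ is finite.

By (2.11), every orbit $w_\xi$ is relatively compact and satisfies $\int_1^\infty\|w_s\|^2ds<\infty$. Its limit set is therefore connected and consists of fixed points of $\Phi$. So $w_\xi(s)$ converges to a half-eigenfunction. We put

$$\mathcal M_\phi=\{\xi\in\mathcal M\mid w_\xi(s)\to\phi\}.$$

The set $\mathcal M$ is invariant and closed in $H\setminus\{0\}$. It is thus the disjoint union of the $\mathcal M_\phi$ over the sign-changing $\phi$, and each such $\phi$ belongs to $\mathcal M_\phi$.

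**Lemma 5.2** *Let $\phi\in\mathcal E$. Then $\mathcal M_\phi$ is open in $\mathcal M$. Each $\xi\in\mathcal M_\phi$ has an open neighbourhood $U$ in $H\setminus\{0\}$ such that, for some $C,\eta>0$,*

$$\langle|\theta_{\xi'}(s)-\chi_\phi|\rangle\le C\big(e^{-\eta s}+e^{-\eta(\sigma(\xi')-s)}\big),\tag{5.5}$$

$$V_{\xi'}(s,r)1\asymp e^{(\gamma(\chi_\phi)-\kappa)(s-r)},\tag{5.6}$$

*uniformly for $\xi'\in U$ and finite $r,s$ with $0\le r\le s\le\sigma(\xi')$.*

**Proof -** Here $\pi_+$ is the projection onto $\mathbb Rh_\phi$. By (2.12), $\zeta-\phi$ is not expanding if $\zeta\in\mathcal M\setminus\{\phi\}$ is close to $\phi$. We take $B$ so small that this holds for all such $\zeta$ in $\overline{\Phi(B)}$, and that $\overline{\Phi(B)}$ is compact. By (5.2),
$$|\Phi(\zeta)-\phi|_\phi\le\omega|\zeta-\phi|_\phi\qquad\text{on }B\cap\mathcal M.$$
Hence $B\cap\mathcal M\subset\mathcal M_\phi$, and $\mathcal M_\phi$ is open in $\mathcal M$.

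Let $X$ be the closure of $\Phi(B)\setminus B$. For $\zeta\in X$, (5.2) shows that $\zeta-\phi$ is expanding and nonzero. So the compact set $X$ does not meet $\mathcal M\cup\{0\}$. By Lemma 2.3, $\sigma$ is bounded on $X$.

Choose $N_0$ and $U$ with $\Phi^{N_0}(U)\subset B$. For $\xi'\in U$, let $N_1\le\infty$ be maximal such that $\Phi^j(\xi')\in B$ for $N_0\le j\le N_1$. If $N_1$ is finite, then $\Phi^{N_1+1}(\xi')\in X$, so that $\sigma(\xi')\le N_1+C$. By (5.3) and the Lipschitz dependence on initial values over unit time intervals,

$$\|w_{\xi'}(s)-\phi\|\le C\big(\omega^s+\omega^{\sigma(\xi')-s}\big)\qquad\text{for }N_0\le s\le N_1.$$

After enlarging $C$, this also holds for $s\le N_0$ and for $N_1\le s\le\sigma(\xi')$, since the left-hand side is at most 2. Lemma 5.1 now gives (5.5). The integral of (5.5) over $]0,\sigma(\xi')[$ is bounded uniformly, so (2.5) gives (5.6). ■

**Lemma 5.3** *The union of the $\mathcal M_\phi$, $\phi\in\mathcal E$, is dense in $\mathcal M$. In particular, $\mathcal E\ne\emptyset$.*

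**Proof -** The set $\mathcal M$ is nonempty, since it contains $\xi-m(\xi)$ for every nonconstant $\xi$. It is open in the closed set $\{m=0\}$, so it is a Baire space. It suffices to show that $\mathcal M_\phi$ is meagre in $\mathcal M$ when $\lambda>\lambda_2(L_\phi)$.

The set $\mathcal M_\phi$ is the increasing union of the relatively closed sets
$$W_N=\{\xi\in\mathcal M\mid\Phi^j(\xi)\in B\ \text{ for all }j\ge N\}.$$
Suppose that $\xi$ is interior to $W_N$ in $\mathcal M$ for one $N$, and hence for all large $N$. Put $w_N=\Phi^N(\xi)$. Differentiating (5.4) along the curves of Lemma 2.3 (ii), we obtain

$$\Pi_{w_N}V_\xi(N,0)v\in\mathcal K\qquad\text{for all }v\perp h_\xi.$$

By backward uniqueness, $V_\xi(N,0)$ has dense range. By (2.4), $V_\xi^*(N,0)h_{w_N}$ is a positive multiple of $h_\xi$. So the image of $h_\xi^\perp$ is the intersection of this range with $h_{w_N}^\perp$, and it is dense in $h_{w_N}^\perp$. Since $\mathcal K$ is closed, it contains $\{w_N,h_{w_N}\}^\perp$.

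Letting $N\to\infty$, we find that $\mathcal K$ contains $\{\phi,h_\phi\}^\perp$. But a second eigenfunction of $L_\phi$ lies both in this subspace and in the range of $\pi_+$. This is a contradiction. ■

### 5.3 The two regimes

Let $\mathcal E_\kappa=\{\phi\in\mathcal E\mid\gamma(\chi_\phi)<\kappa\}$, and consider $\xi\in\mathcal M_\phi$ with $\phi\in\mathcal E$.

If $\phi\in\mathcal E_\kappa$, then by (5.6) a neighbourhood of $\xi$ has decay rate $\kappa-\gamma(\chi_\phi)$. If $\phi\notin\mathcal E_\kappa$, then (5.5) and (5.6) show that the second integrand in (2.7) is bounded below by a positive constant for large $s$. Therefore

$$\langle F_\xi\rangle<\infty\iff\phi\in\mathcal E_\kappa.\tag{5.7}$$

We define the following sets of targets:

$$Z_0=\{z\mid m(\xi(z))<0\},\qquad Z_\phi=\{\xi+F_\xi+\tau h_\xi\mid\xi\in\mathcal M_\phi,\ \tau>0\}\quad(\phi\in\mathcal E_\kappa).$$

**Theorem 5.1** *Assume (A1)–(A4). The finitely many sets $Z_0$ and $Z_\phi$, $\phi\in\mathcal E_\kappa$, are nonempty, open and pairwise disjoint. Their union is dense in $L^2(\Omega)$. For $z$ in this union and all large $T$, the solution of $(\mathcal P_T)$ is unique and has the following properties, where $C,\eta>0$ do not depend on $T$.*

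*(i) If $z\in Z_0$, then $\bar u_T=0$ for $t\le T-C$, and $\bar y_T\le C$ in $Q_T$.*

*(ii) If $z\in Z_\phi$, put $\rho=\kappa-\gamma(\chi_\phi)$. There is a time $t_T$ with*

$$\Big|\,t_T-\frac{\rho}{G+\rho}\,T\,\Big|\le C\tag{5.8}$$

*such that $\bar u_T=c+\beta\bar y_T$ for $t<t_T$, and*

$$\Big\|\frac{\bar u_T(t)}{c+\beta\bar y_T(t)}-\chi_\phi\Big\|_{L^1(\Omega)}\le C\big(e^{-\eta(t-t_T)}+e^{-\eta(T-t)}\big)\quad\text{for a.e. }t\in]t_T,T[.\tag{5.9}$$

*Moreover,*

$$C^{-1}\le\frac{\bar y_T(x,t)}{\min\{e^{Gt},\,e^{\rho(T-t)}\}}\le C\qquad\text{on }\overline\Omega\times[1,T].\tag{5.10}$$

**Proof -** *Step 1: the sets.* Theorem 3.1 gives the disjointness of the sets and the uniqueness of the solutions. The set $Z_0$ is open and contains the constant $-1$. The set $Z_\phi$ contains $\phi+F_\phi+h_\phi$.

Let $z_j\to z\in Z_\phi$. Then $\xi_j=\xi(z_j)$ tends to $\xi=\xi(z)\in\mathcal M_\phi$. For large $j$, $z_j$ has a decomposition (3.1), with coefficient $\tau_j$ and $m(\xi_j)\le0$. By Proposition 4.1 (i),
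$$\tau_j=\langle z_j-\xi_j\rangle-\langle F_{\xi_j}\rangle\to\tau>0.$$
Hence $\xi_j\in\mathcal M$ for large $j$, and then $\xi_j\in\mathcal M_\phi$ by Lemma 5.2. So $Z_\phi$ is open.

*Step 2: density.* The closed set $R$ consists of bounded functions, so it is nowhere dense in $H$. By Theorem 3.1, it remains to approximate a target $z$ of the form (3.1) with $\xi\in\mathcal M$. After a small perturbation we may assume that $\tau>0$. Put $M=\langle F_\xi\rangle+\tau$.

On $\{m<0\}$ the function $\langle F_{\xi'}\rangle$ is finite and continuous, because $\sigma$ is locally bounded there. For $a>0$, the elements $F_\xi$ and $F_{\xi-a}$ maximize $(\xi,\cdot)$ and $(\xi-a,\cdot)$ over $R$, respectively. Adding the two resulting inequalities gives

$$\langle F_{\xi-a}\rangle\le\langle F_\xi\rangle<M.$$

Take $a_j\downarrow0$. By Lemma 5.3, there are $\phi_j\in\mathcal E$ and $\xi_j\in\mathcal M_{\phi_j}$ such that $\xi_j\to\xi$ and $\langle F_{\xi_j-a_j}\rangle<M$. We distinguish two cases.

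- If $\langle F_{\xi_j}\rangle>M$, then lower semicontinuity and the intermediate value theorem give $b_j\in]0,a_j[$ with $\langle F_{\xi_j-b_j}\rangle=M$. We put $\zeta_j=\xi_j-b_j$ and $\tau_j=0$.
- If $\langle F_{\xi_j}\rangle\le M$, then $\phi_j\in\mathcal E_\kappa$ by (5.7). We put $\zeta_j=\xi_j$ and $\tau_j=M+a_j-\langle F_{\xi_j}\rangle>0$.

Let $f_j=F_{\zeta_j}+\tau_jh_{\zeta_j}$. The target $\zeta_j+f_j$ lies in $Z_0$ in the first case and in $Z_{\phi_j}$ in the second. Moreover, $\zeta_j\to\xi$ and $\langle f_j\rangle\to M$.

By Proposition 3.1, a subsequence of $f_j$ converges to some $f\in R$. Since $f_j$ maximizes $(\zeta_j,\cdot)$ over $R$, the limit $f$ maximizes $(\xi,\cdot)$. So $f=F_\xi+\tau'h_\xi$, and $\langle f\rangle=M$ gives $\tau'=\tau$. Thus $\zeta_j+f_j\to z$ along the subsequence.

*Step 3: proof of (i).* For large $T$, Lemma 2.3 gives $m(\xi_T)<0$ and $\sigma(\xi_T)\le C$. So the control vanishes for $t\le T-C$, and the state is bounded there by (A3). It remains bounded on the last interval, whose length is $C$.

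*Step 4: proof of (ii).* Proposition 4.1 applies with $t_T=T-\sigma_T$ and shows that the load is $1$ for $t<t_T$. By (4.2) and (5.6),

$$e^{Gt_T}\asymp e^{\rho\sigma_T}=e^{\rho(T-t_T)}.\tag{5.11}$$

This gives (5.8), and (5.9) is (5.5). On $[1,t_T]$, (5.10) follows from $\bar y_T=\hat y$ and (5.11).

For $t\in[t_T,T]$ put $r=T-t$, and apply (2.2) with $s=\sigma_T$. By (5.6) and (5.11), the first term is comparable to
$$e^{Gt_T}e^{-\rho(\sigma_T-r)}\asymp e^{\rho r}.$$
The integral is nonnegative and bounded, again by (5.6). So $\langle\bar y_T(t)\rangle\asymp e^{\rho(T-t)}$. Finally, (2.1) and (2.3) give

$$K^{-1}\langle\bar y_T(t-1)\rangle\le\bar y_T(x,t)\le K\langle\bar y_T(t-1)\rangle+C,$$

and (5.10) follows on $[t_T,T]$ as well. ■

**Corollary 5.1** *Assume (A1), (A2) and (A4), and put $\kappa_*=\min_{\phi\in\mathcal E}\gamma(\chi_\phi)$. Then $\gamma(0)<\kappa_*<\gamma(1)$.*

- *If $\gamma(0)<\kappa\le\kappa_*$, the optimal states are bounded uniformly in $T$ for each target in an open dense subset of $L^2(\Omega)$.*
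- *If $\kappa_*<\kappa<\gamma(1)$, there is a nonempty open set of targets for which, as $T\to\infty$,*

$$\|\bar y_T\|_{L^\infty(Q_T)}\asymp\exp\Big(\frac{(\gamma(1)-\kappa)(\kappa-\kappa_*)}{\gamma(1)-\kappa_*}\,T\Big).$$

**Proof -** The set $\mathcal E$ is finite and nonempty, and its elements change sign. The strict monotonicity of the first eigenvalue with respect to the potential gives the bounds on $\kappa_*$. In the first case $\mathcal E_\kappa$ is empty, so $Z_0$ is dense. In the second case we apply (5.10) to a $\phi$ that attains the minimum. ■

**Remark 5.1** *Let $\Omega=]0,\ell[$, $A=-\partial_x^2$, $d=0$, and let $\beta$ be constant. Then (A3) reads $0<\kappa<\beta$. The set $\mathcal E$ consists of two mirror images, each with one zero. They are positive on $]0,a[$ and on $]\ell-a,\ell[$, respectively. The numbers $a\in]0,\ell/2[$ and $\kappa_*\in]0,\beta[$ are determined by*

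$$\frac{\pi^2}{4a^2}-\frac{\pi^2}{4(\ell-a)^2}=\beta,\qquad\sqrt{\beta-\kappa_*}\,\tan\big(a\sqrt{\beta-\kappa_*}\big)=\sqrt{\kappa_*}\,\tanh\big((\ell-a)\sqrt{\kappa_*}\big).$$

*For $\ell=3\pi/4$ and $\beta=3$, this gives $a=\pi/4$ and $\kappa_*\approx1.78$.*

**Remark 5.2** *The overshoot is a property of exact minimizers. In the proof of Proposition 3.1 (ii), one may use the load $0$ on $]S',T[$, with $S'>S$ large but fixed. For each $\varepsilon>0$ and large $T$, this gives $\varepsilon$-optimal states that are bounded uniformly in $T$. We make no claim for objectives with a running cost, for boundary controls, or for nonlinear state equations.*
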